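\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\low}{\operatorname{low}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{Truthful Envy-Free Chore Cutting with Overlapping Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic truthful mechanisms for sharing a divisible chore among $n\ge3$ agents when pieces may overlap, so that some work is repeated. For piecewise-constant costs with rational breakpoints, we give a polynomial-time mechanism that is truthful and envy-free, assigns every point once or twice, and charges each agent at most $1/(n-1)$ of her total cost. On the same domain, a second mechanism lowers this share to $1/n+O(1/n^3)$, with envy $O(1/n^3)$. For arbitrary integrable costs we obtain the share $(1+\epsilon)/(n-1)$ and envy-freeness up to a factor $1+\epsilon$. Without overlap, and again for rational breakpoints, we obtain the share $2/(n-2)$ while leaving at most that fraction of the chore undone. Whether a truthful envy-free mechanism can always return an exact partition for $n\ge 3$ remains open. We rule out exact partitions for the class of mechanisms to which our main construction belongs.
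\end{abstract}

\section{Introduction}

Cake cutting asks how to share a heterogeneous divisible good among $n$ agents with different tastes. Chore cutting asks the same about an unwanted resource, such as a period of duty that has to be staffed. An allocation of a chore is \emph{envy-free} if every agent finds her own piece the cheapest. It is \emph{proportional} if every agent pays at most $1/n$ of her cost for the whole chore. Both goals can be met when the agents report their costs honestly \cite{PS}.

Costs are private, however, and an agent may lie to obtain an easier piece. Chen, Lai, Parkes and Procaccia \cite{CLPP} therefore asked for fair mechanisms that are also \emph{truthful}, meaning that honest reporting is a dominant strategy. This question has been studied in two models.
\begin{itemize}
\item In the \emph{Robertson--Webb model}, the mechanism asks the agents to cut and evaluate intervals. Deterministic truthful protocols are very limited there \cite{KLP,BM}.
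\item In the \emph{direct-revelation model}, each agent submits her whole density function, usually a piecewise-constant one. This is the model we use.
\end{itemize}
With randomization, one can be envy-free in every outcome and truthful in expectation \cite{MT,CLPP}. For deterministic mechanisms, Sanpui \cite{San} considered the following question.

\medskip\noindent
\emph{Can a chore with piecewise-constant costs be divided truthfully and without envy?}
\medskip

He gave negative answers for two agents under extra requirements, such as connected pieces. For two agents the answer is negative even without them. Bu, Song and Tao \cite{BST} proved that no deterministic truthful proportional cake-cutting mechanism exists for two agents with piecewise-constant valuations, even if cake may be discarded. Taking the complement of each piece transfers this to chores. For $n\ge3$ the question is open. We know of no earlier deterministic truthful mechanism for general piecewise-constant costs that gets the chore done and keeps every agent below a fixed fraction $\beta<1$ of her total cost.

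Mechanisms for cake are commonly allowed free disposal: the pieces must be disjoint but need not cover the cake. The corresponding freedom for a chore is that the pieces must cover the chore but need not be disjoint. Two people may be on duty at once, and each bears her full cost for that time. Envy-freeness alone then becomes trivial, since everyone can be told to do everything. The real question is the following.

\medskip\noindent
\emph{If pieces may overlap, can a deterministic mechanism be truthful, envy-free and close to proportional?}
\medskip

We show that it can, with a loss that vanishes as $n$ grows.

\subsection{Our Results}

All our mechanisms are deterministic and exactly truthful. Below, costs are fractions of an agent's cost for the whole chore. Except in Theorem~\ref{thm:general}, densities are piecewise constant with rational breakpoints. No bound on the number of breakpoints or on their denominators is assumed unless we say so.

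\begin{itemize}
\item For $n\ge3$ there is a polynomial-time envy-free mechanism that assigns every point once or twice, and in which every piece costs every agent at most $1/(n-1)$ (Theorem~\ref{thm:main}). No truthful mechanism that covers the chore has a smaller bound on the cost of every piece to every agent (Theorem~\ref{thm:tight}).

\item With overlap and real breakpoints, exact envy-freeness holds with cost $1/(n-2)$ for $n\ge4$. With overlap and arbitrary integrable densities, cost $(1+\epsilon)/(n-1)$ and envy-freeness up to a factor $1+\epsilon$ hold for $n\ge3$ (Theorem~\ref{thm:general}).

\item With overlap, each agent's own cost can be brought down to $1/n+O(1/n^3)$, with envy $O(1/n^3)$ (Theorem~\ref{thm:near}). Thus truthfulness costs only a factor $1+O(1/n^2)$ over proportionality.

\item With disjoint pieces, every agent can pay at most $2/(n-2)$ while the part left undone also costs every agent at most $2/(n-2)$ (Theorem~\ref{thm:disjoint}). This gives an exact partition with cost at most $2/(n-3)$ when the possible breakpoints of just \emph{one} agent form a known finite set (Corollary~\ref{cor:partition}).

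\item With overlap, mechanisms for $n-1$ agents that are truthful in expectation can be turned into a deterministic truthful mechanism for $n$ agents, with no increase over the expected costs (Theorem~\ref{thm:derand}).
\end{itemize}

One idea underlies these results. We use the reports of the \emph{other} agents to cut the chore into cells, and let each agent do her cheapest fraction of each cell. The cells can be chosen so that, at any point, at most one agent cares which fraction she does. The other $n-1$ agents are indifferent, and their pieces can be arranged to cover the chore.

We do not settle the question of \cite{San} for exact partitions, and our pieces are not connected. Theorem~\ref{thm:barrier} shows that, for every $n$, the basic form of our method cannot give exact partitions with any nontrivial cost bound.

\subsection{Related Work}

Deterministic positive results for chores have concerned piecewise-uniform costs, whose densities take only the values $0$ and $1$. They use exact partitions.
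\begin{itemize}
\item Bei, Huzhang and Suksompong \cite{BHS} give a truthful, envy-free and Pareto optimal mechanism for two agents. They also introduce the two-agent reduction between cake and chores.
\item Francis \cite{Fra} gives a truthful, proportional and Pareto optimal mechanism for any number of agents. It is not envy-free.
\end{itemize}
For piecewise-constant cake valuations, conditional impossibility results appear in \cite{AY,ML,BCHTW}. The unconditional two-agent result is in \cite{BST}, together with a truthful envy-free mechanism for monotone densities. Li et al.\ \cite{LTWWYZ} and Lin et al.\ \cite{LTWZ} study truthful allocation of a fixed list of chores. There an agent cannot create new items by reporting new breakpoints, which is the main difficulty here.

Several ingredients come from elsewhere. Akrami et al.\ \cite{ACGMM} proposed duplicating indivisible chores as the counterpart of discarding goods, and Barman et al.\ \cite{BRS} allow some chores to stay unassigned. Neither paper concerns incentives. Cole, Gkatzelis and Goel \cite{CGG} use deliberate waste in place of payments. Aggarwal et al.\ \cite{AFGHIS} derandomize auctions by letting the other bids determine each bidder's offer, in analogy with hat puzzles. Our ranks use a folklore device from infinite guessing puzzles: if each player guesses that her number is at most the largest number of the others, then at most one player is wrong. See \cite{HT} for that subject. The alternating sum in Theorem~\ref{thm:barrier} is the classical test for budget balance \cite{Wal}.

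\section{Preliminaries}

The chore is $[0,1)$ and the agents are $N=\{1,\dots,n\}$. Intervals are half-open unless stated otherwise. A \emph{piece} $X$ is a finite union of intervals, with length $|X|$ and indicator function $\one_X$. Agent $i$ has a non-negative integrable density $f_i$, and we write
\[
v_i(X)=\int_X f_i(x)\,dx,\qquad V_i=v_i([0,1)).
\]
A density is \emph{piecewise constant} if it is constant on each interval of some finite partition of $[0,1)$. Its \emph{breakpoints} are its discontinuities. We call a density \emph{rational} if it is piecewise constant with rational breakpoints.

\begin{definition}
An \emph{allocation} is a tuple $(A_1,\dots,A_n)$ of pieces. It is \emph{covering} if $\bigcup_i A_i=[0,1)$, and \emph{disjoint} if $A_i\cap A_j=\emptyset$ for $i\ne j$. It is a \emph{partition} if it is both. Agent $i$ pays $v_i(A_i)$, whether or not her piece meets other pieces.
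\end{definition}

\begin{definition}
A \emph{mechanism} $\M$ is a deterministic map from reported densities $(f_1,\dots,f_n)$ in a given class to allocations. It is covering, or disjoint, if all its outputs are. It satisfies
\begin{itemize}
\item \emph{truthfulness} if $v_i(\M_i(f_i,f_{-i}))\le v_i(\M_i(f_i',f_{-i}))$ for all $i$, $f_i$, $f_i'$ and $f_{-i}$;
\item \emph{envy-freeness} if every output has $v_i(A_i)\le v_i(A_j)$ for all $i,j$;
\item the \emph{cost bound} $\beta$ if every output has $v_i(A_i)\le\beta V_i$ for all $i$.
\end{itemize}
\end{definition}

Proportionality is the cost bound $1/n$. No covering mechanism has a smaller one, as identical agents show.

A \emph{menu} for agent $i$ is a family of pieces that depends only on $f_{-i}$. A mechanism that always gives each agent a cheapest piece of her menu is truthful, because a misreport can only select another piece of the same menu. Ties may be broken using all the reports.

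\begin{definition}
Let $P$ be a partition of $[0,1)$ into finitely many intervals, called \emph{cells}. A piece $X$ \emph{meets the quotas} $q:P\to[0,1]$ if $|X\cap Q|=q(Q)|Q|$ for every $Q\in P$. For a piecewise-constant $f$, an interval $Q$ and $t\in[0,1]$, let $\low(f,Q,t)$ be the piece of length $t|Q|$ obtained by taking points of $Q$ in increasing order of $f$, leftmost first among equal values.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $f$ be piecewise constant.
\begin{enumerate}
\item[(a)] The piece $\low(f,Q,t)$ grows with $t$ and is cheapest among the pieces of its length in $Q$. Its cost is continuous and convex in $t$, and is at most $t\int_Q f$.
\item[(b)] If $f$ is constant on the cells of $P$, every piece meeting the quotas $q$ costs $\sum_Q q(Q)\int_Q f$.
\item[(c)] If $t_1,\dots,t_k\in[0,1]$ have sum at least $1$, an interval $Q$ can be covered by pieces of $Q$ of lengths $t_1|Q|,\dots,t_k|Q|$.
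\end{enumerate}
\end{lemma}

\begin{proof}
In (a), points are added in increasing order of cost. The cost is therefore minimal, and it is piecewise linear in $t$ with non-decreasing slope. It equals $0$ at $t=0$ and $\int_Q f$ at $t=1$, which gives the bound. Part (b) is immediate. For (c), join the ends of $Q$ to form a circle and lay arcs of the given lengths end to end.
\end{proof}

\section{Existence Results}

\begin{theorem}\label{thm:main}
Let $n\ge3$. For rational densities there is a truthful, envy-free, covering mechanism that assigns each point to at most two agents and satisfies
\[
v_i(A_i)\le v_i(A_j)=\frac{V_i}{n-1}\qquad\text{for all }i\ne j.
\]
It runs in polynomial time when the breakpoints and values are given as fractions in binary.
\end{theorem}

\begin{proof}
We first fix an infinite tree of intervals, independent of the reports. Its root is $[0,1)$. The two or three children of a node are obtained by cutting it at two interior points, which may coincide. One is a rational of least denominator, and the other is a dyadic rational of least denominator. Ties are broken to the left. Any two nodes are nested or disjoint.

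\begin{proposition}\label{prop:tree}
Let $z\in(0,1)$ be a rational with denominator $m$. A node with $z$ in its interior has depth at most $\lceil 2\log_2 m\rceil$, and the endpoints of its children have $O(\log^2 m)$ bits.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
We claim that the interior of a node of depth $d$ contains no multiple of $2^{-d}$. This holds at the root. If it holds for a node, then its interior contains at most one multiple of $2^{-d-1}$, and such a multiple is the dyadic cut point. So the claim holds for the children. In particular, a node of depth $d$ has length at most $2^{-d}$.

Distinct rationals with denominators at most $m$ differ by at least $m^{-2}$. Suppose that $z$ is interior to a node of depth $\lceil2\log_2m\rceil$. Then $z$ is the only interior rational with denominator at most $m$, so the node is cut at $z$. Hence $z$ is interior to no deeper node.

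The nodes with $z$ in their interior form a path from the root. Along it, every cut point of the first kind has denominator at most $m$. If the dyadic cut points so far have denominators at most $2^k$, then the current node has length at least $1/(m^22^k)$. Its dyadic cut point thus has denominator at most $2m^22^k$. Each of the $O(\log m)$ steps adds $O(\log m)$ bits.
\end{proof}

\noindent\textbf{The menus.}
Starting from the root, replace a node by its children whenever some $f_j$ with $j\ne i$ is non-constant on it. By Proposition~\ref{prop:tree} this stops, and it gives a partition $P_i$ that depends only on $f_{-i}$. The menu of agent $i$ consists of all pieces that meet the quota $1/(n-1)$ in every cell of $P_i$.

\medskip\noindent\textbf{The allocation.}
Starting again from the root, replace a node by its children whenever the densities of at least two agents are non-constant on it. Call the resulting partition $P$. Every node split here is also split in the construction of each $P_i$, so each $P_i$ refines $P$.

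Fix $L\in P$. Choose an agent $a$ such that all the other densities are constant on $L$, taking the lowest index if there is a choice. Then $L$ is itself a cell of $P_a$. For $j\ne a$, the construction of $P_j$ splits a node inside $L$ exactly when $f_a$ is non-constant on it. Hence the $n-1$ partitions $P_j$ with $j\neq a$ have the \emph{same} cells inside $L$. We allocate $L$ as follows.
\begin{enumerate}
\item Cut each of these common cells into $n-1$ equal intervals, and give one to each $j\ne a$, in order of index.
\item Give agent $a$ the piece $\low(f_a,L,\frac1{n-1})$.
\end{enumerate}

\noindent\textbf{Verification.}
The first step covers $L$ exactly once, and the second assigns each point at most once more. Every agent meets her quotas. Agent $a$ gets a cheapest part of her cell $L$. Every other agent has a constant density on $L$, so all ways of meeting her quotas there cost her the same. Each agent therefore gets a cheapest piece of her menu, and the mechanism is truthful.

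Lemma~\ref{lem:basic}(a) gives $v_i(A_i)\le V_i/(n-1)$. For $j\ne i$, the density $f_i$ is constant on every cell of $P_j$, so Lemma~\ref{lem:basic}(b) gives $v_i(A_j)=V_i/(n-1)$.

By Proposition~\ref{prop:tree}, the partitions have polynomially many cells, with endpoints of polynomial size. The pieces in the second step are found by sorting.
\end{proof}

The second step is not needed for covering. It is there because otherwise an agent could escape her work by inventing breakpoints. We next remove the assumption of rational breakpoints.

\begin{theorem}\label{thm:general}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge4$. For piecewise-constant densities with real breakpoints, there is a truthful, envy-free, covering mechanism with cost bound $1/(n-2)$.
\item[(b)] Let $n\ge3$ and $\epsilon>0$. For arbitrary integrable densities, there is a truthful covering mechanism with cost bound $(1+\epsilon)/(n-1)$ and with $v_i(A_i)\le(1+\epsilon)v_i(A_j)$ for all $i,j$.
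\end{enumerate}
\end{theorem}

\begin{proof}
(a) Obtain $P_i$ by cutting at the breakpoints of the agents other than $i$. Her menu consists of the pieces meeting the quota $1/(n-2)$ in each cell of $P_i$.

Let $I$ be an interval obtained by cutting at all reported breakpoints. It is a cell of $P_i$ unless one of its endpoints is a breakpoint of agent $i$ alone. So $I$ is a cell for at least $n-2$ agents, and their densities are constant on it. Divide $I$ equally among the first $n-2$ of them. For every remaining pair of an agent $i$ and a cell $Q\in P_i$, give her $\low(f_i,Q,\frac1{n-2})$.

The allocation is covering, and each agent gets a cheapest piece of her menu. By Lemma~\ref{lem:basic}, $v_i(A_i)\le V_i/(n-2)=v_i(A_j)$ for $i\ne j$.

(b) Put $t=n-1$ and fix an integer $m\ge2/\epsilon$. Cut the circle $\mathbb R/\mathbb Z$ into $tm$ equal \emph{basic arcs}. For an arc $J$ and an integer $r\ge1$, let
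\[
S_r(J)=\{x\in[0,1): rx \bmod 1\in J\}.
\]
For every integrable $f$ we have $\int_{S_r(J)}f\to|J|\int_0^1f$ as $r\to\infty$. Indeed, the error is $O(1/r)$ when $f$ is the indicator of an interval, and step functions are dense in $L^1$. So there is a least positive integer $\sigma_i\equiv i\pmod n$ such that
\begin{equation}\label{eq:spread}
\Bigl(1-\frac1{3m}\Bigr)\frac{V_i}{tm}\le v_i(S_r(J))\le\Bigl(1+\frac1{3m}\Bigr)\frac{V_i}{tm}
\end{equation}
for all $r\ge\sigma_i$ and all basic arcs $J$. The numbers $\sigma_i$ are distinct, and $\sigma_i$ depends only on the report of agent $i$.

Group the basic arcs into $t$ disjoint arcs $J_1,\dots,J_t$ of length $1/t$. For agent $i$, let $a$ be the other agent with the largest $\sigma_a$, and let $k$ be the position of $i$ in $N\setminus\{a\}$. Her menu contains the \emph{default} $S_{\sigma_a}(J_k)$. It also contains the $tm$ \emph{alternatives} $S_{\sigma_a}(J)$, where $J$ consists of $m+1$ consecutive basic arcs. She receives a cheapest piece, with ties broken in a fixed order that starts with the default. This mechanism is truthful.

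Let $a$ now have the largest $\sigma_a$ overall. Every $i\ne a$ satisfies \eqref{eq:spread} at $r=\sigma_a$. Since $m(1+\frac1{3m})\le(m+1)(1-\frac1{3m})$, she receives her default. These $t$ defaults cover the chore.

The alternatives of an agent cover each point $m+1$ times, so $v_i(A_i)\le(1+\frac1m)V_i/t$. For $j\ne i$, the menu of $j$ uses some $r\ge\sigma_i$, so $v_i(A_j)\ge(1-\frac1{3m})V_i/t$. The ratio of the two coefficients is $1+\frac4{3m-1}\le1+\epsilon$.
\end{proof}

The next three theorems use a common notation. Let $G_r$ be the partition of $[0,1)$ into $(n!)^r\,r!$ equal cells. Each cell of $G_r$ consists of a multiple of $n!$ cells of $G_{r+1}$. Every rational in $(0,1)$ is a cell endpoint of $G_r$ for all large $r$.

The \emph{rank} $\rho_i$ of agent $i$ is the least $r\ge r_0$ such that $r\equiv i\pmod n$ and $f_i$ is constant on the cells of $G_r$. We take $r_0=0$ except in Theorem~\ref{thm:disjoint}. Ranks are distinct. For $r<\rho_k$ and an integer $1\le t\le n$, put
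\[
C^t_k(r)=\bigcup_{Q\in G_r}\low(f_k,Q,1/t).
\]

\begin{proposition}\label{prop:C}
The piece $C_k^t(r)$ is a union of cells of $G_{\rho_k}$, and it occupies exactly $1/t$ of each cell of $G_r$. It costs agent $k$ at most $V_k/t$. For every density that is constant on the cells of $G_r$, it costs exactly $1/t$ of the total.
\end{proposition}

\begin{proof}
The order defining $\low(f_k,Q,1/t)$ takes the cells of $G_{\rho_k}$ in $Q$ one at a time, and their number is divisible by $t$. The other statements follow from Lemma~\ref{lem:basic}.
\end{proof}

Theorem~\ref{thm:main} wastes one whole share. To waste less, we let the other agents avoid the piece that the agent of highest rank will choose. The agent of second-highest rank cannot do this, because that piece depends on her own report. The quotas below include small extra terms that make up for her.

\begin{theorem}\label{thm:near}
Let $n\ge5$. For rational densities there is a truthful covering mechanism such that, for all $i\ne j$,
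\[
v_i(A_i)\le\Bigl(\frac1n+\frac5{n^2(n-3)}\Bigr)V_i
\qquad\text{and}\qquad
v_i(A_j)\ge\Bigl(\frac1n+\frac2{n^2(n-3)}\Bigr)V_i .
\]
\end{theorem}

This cost bound is smaller than $1/(n-1)$ for all $n\ge8$.

\begin{proof}
Write $C_k=C_k^n$ and $u=\frac1n+\frac5{n^2(n-3)}$. For agents $a,b,c$ with $\rho_a>\rho_b>\rho_c$, define
\[
h_{abc}=\frac1{n-3}\left[\Bigl(1-\frac2n\Bigr)\bigl(1-\one_{C_a(\rho_b)}\bigr)+\frac2n\,\one_{C_a(\rho_c)}+\one_{C_a(\rho_b)\cap C_b(\rho_c)}\right].
\]
This function is constant on the cells of $G_{\rho_a}$. Its values lie in $[0,1]$, because $1+2/n\le n-3$. We need two more properties. First,
\begin{equation}\label{eq:lower}
h_{abc}\ge\frac{1-2/n}{n-3}\ge\frac1n\qquad\text{outside }C_a(\rho_b).
\end{equation}
Second, $C_b(\rho_c)$ is a union of cells of $G_{\rho_b}$, and $C_a(\rho_b)$ occupies $1/n$ of each of them. Their intersection therefore occupies $1/n^2$ of each cell of $G_{\rho_c}$. So the average of $h_{abc}$ over any cell of $G_{\rho_c}$ is
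\begin{equation}\label{eq:avg}
\frac1{n-3}\left[\Bigl(1-\frac2n\Bigr)\Bigl(1-\frac1n\Bigr)+\frac2{n^2}+\frac1{n^2}\right]=u.
\end{equation}

\noindent\textbf{The menus.}
For agent $i$, let $a,b,c$ be the three other agents of highest rank, in decreasing order. Her cells are those of $G_{\rho_a}$. Her menu contains the pieces meeting the constant quota $u$ and the pieces meeting the quotas $h_{abc}$. By Lemma~\ref{lem:basic}(a), a cheapest piece costs her at most $uV_i$.

\medskip\noindent\textbf{The allocation.}
Now let $a,b,c,d$ be the four agents of highest rank overall, in decreasing order. Put
\[
E=C_a(\rho_b),\qquad F=C_b(\rho_c),\qquad H=C_a(\rho_c).
\]
Call the $n-3$ agents outside $\{a,b,c\}$ \emph{ordinary}. Their densities are constant on the cells of $G_{\rho_c}$. By \eqref{eq:avg}, every piece in the menu of an ordinary agent $i$ costs her $uV_i$. We assign all of them the quotas $h_{abc}$.

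Each of $a,b,c$ is assigned whichever of her two quota functions admits the cheaper piece, and $u$ in case of a tie. Their non-constant options are $h_{bcd}$, $h_{acd}$ and $h_{abd}$, respectively. By \eqref{eq:lower} and $u\ge1/n$, whichever options are assigned, the quota is at least $1/n$
\begin{itemize}
\item outside $F$ for agent $a$,
\item outside $H$ for agent $b$,
\item outside $E$ for agent $c$.
\end{itemize}
Agent $a$ receives $\low(f_a,Q,q(Q))$ in each cell $Q\in G_{\rho_b}$, where $q$ is her assigned quota function. Since these pieces grow with the quota, $A_a\supseteq E\setminus F$.

All other agents have the cells of $G_{\rho_a}$, and their densities are constant on these cells. We may therefore place their quotas freely within each cell. Consider a cell $Q\in G_{\rho_a}$ that is not contained in $E\setminus F$. There are three cases.
\begin{itemize}
\item If $Q\subseteq E\cap F$, the quotas of the ordinary agents sum to at least $1$.
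\item If $Q\subseteq H\setminus E$, they sum to $(1-2/n)+2/n=1$.
\item If $Q$ is disjoint from $E\cup H$, they sum to $1-2/n$, and $b$ and $c$ each add at least $1/n$.
\end{itemize}
In each case we cover $Q$ by Lemma~\ref{lem:basic}(c). In the cells of $E\setminus F$ we place the quotas at the left end. The allocation is covering, and each agent gets a cheapest piece of her menu.

\medskip\noindent\textbf{Envy.}
Let $i\ne j$. The density $f_i$ is constant on the cells of agent $j$. If $j$ has quota $u$, then $v_i(A_j)=uV_i$. Otherwise she has quotas $h_{a'b'c'}$, where $a',b',c'$ are the three agents of highest rank in $N\setminus\{j\}$. Either $i=a'$ or $\rho_i\le\rho_{b'}$. In both cases Proposition~\ref{prop:C} gives $v_i(C_{a'}(\rho_{b'}))\le V_i/n$. By \eqref{eq:lower},
\[
v_i(A_j)\ge\frac{(1-2/n)(1-1/n)}{n-3}\,V_i=\Bigl(\frac1n+\frac2{n^2(n-3)}\Bigr)V_i.\qedhere
\]
\end{proof}

We now forbid overlap. The difficulty again lies with the two agents of highest rank, and we resolve it by making sure that exactly one of them is idle.

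\begin{theorem}\label{thm:disjoint}
Let $n\ge3$ and $s=\lfloor(n-1)/2\rfloor$, and fix a finite set $D$ of rationals in $(0,1)$. For rational densities there is a truthful disjoint mechanism with cost bound $1/s$ whose unallocated piece $U$ satisfies
\[
\int_U g\le\frac1s\int_0^1 g
\]
whenever $g$ is one of $f_1,\dots,f_n$ or a piecewise-constant density with breakpoints in $D$.
\end{theorem}

\begin{proof}
Call agents $1,\dots,2s+1$ \emph{active}. If $n$ is even, agent $n$ always receives the empty piece. Let $r_0$ be least such that the points of $D$ are cell endpoints of $G_{r_0}$ and, if $n$ is even, $f_n$ is constant on its cells. No active agent affects $r_0$. From now on only active agents are ranked.

Write $i\to k$ if $i-k$ is congruent modulo $2s+1$ to one of $1,\dots,s$. For each $k$, exactly $s$ agents $i$ have $i\to k$. For $i\ne k$, exactly one of $i\to k$ and $k\to i$ holds. For $\rho_a>\rho_b$, define the \emph{reserved piece}
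\[
R(a,b)=\begin{cases}C^s_a(\rho_b)&\text{if }a\to b,\\ \emptyset&\text{otherwise.}\end{cases}
\]
It is a union of cells of $G_{\rho_a}$.

\medskip\noindent\textbf{The menus.}
For an active agent $i$, let $a,b$ be the two other active agents of highest rank, in decreasing order. If $a\to i$, her menu is $\{\emptyset\}$. If $i\to a$, it consists of the pieces that meet the quota $0$ on the cells of $G_{\rho_a}$ inside $R(a,b)$, and the quota $1/s$ on the remaining cells. A cheapest piece costs her at most $V_i/s$.

\medskip\noindent\textbf{The allocation.}
Now let $a,b,c$ be the three active agents of highest rank, in decreasing order, and let $W=\{i:i\to a\}$. Agents outside $W\cup\{a\}$ receive nothing. The $s$ members of $W$ have the cells of $G_{\rho_a}$, on which their densities are constant. Each of them is indifferent among all the pieces of her menu.

\emph{Case 1: $a\to b$.} Then $b\notin W$, so every member of $W$ has the reserved piece $R(a,b)=C_a^s(\rho_b)$. Divide each cell of $G_{\rho_a}$ outside this piece equally among $W$. Agent $a$ has the cells of $G_{\rho_b}$ and the reserved piece $R(b,c)$. Give her $C_a^s(\rho_b)\setminus R(b,c)$, which is a cheapest piece of her menu.

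The pieces are disjoint, and $U\subseteq C_a^s(\rho_b)$. Every $g$ in the statement is either $f_a$ or constant on the cells of $G_{\rho_b}$. Proposition~\ref{prop:C} gives the bound on $\int_Ug$.

\emph{Case 2: $b\to a$.} Then the menu of $a$ is $\{\emptyset\}$, and $b\in W$. The reserved piece is $R(a,c)$ for agent $b$, and it is $R(a,b)=\emptyset$ for the other members of $W$. Divide every cell of $G_{\rho_a}$ equally among $W$. Then remove from the piece of $b$ the part that lies in $R(a,c)$.

The pieces are disjoint and meet their quotas. The piece $U$ occupies at most $1/s$ of each cell of $G_{\rho_a}$. Every $g$ in the statement is constant on these cells, which gives the bound.

In both cases every agent gets a cheapest piece of her menu, so the mechanism is truthful.
\end{proof}

\begin{corollary}\label{cor:partition}
Let $n\ge4$. Suppose that the densities are rational, and that the breakpoints of agent $n$ lie in a finite set $D$ known in advance. Then there is a truthful mechanism that always returns a partition and has cost bound $1/\lfloor(n-2)/2\rfloor\le2/(n-3)$.
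\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:disjoint} to the first $n-1$ agents, and give $U$ to agent $n$. Her report is not used, so she cannot gain by changing it.
\end{proof}

Our last construction shows that one redundant piece can replace randomization in general. A randomized mechanism is \emph{truthful in expectation} if honest reporting minimizes each agent's expected cost.

\begin{theorem}\label{thm:derand}
Let $n\ge 3$. For each $k\in N$, let $\mathcal R^k$ be a randomized mechanism for the agents $N\setminus\{k\}$ that is covering in every outcome and truthful in expectation for rational densities. Then there is a deterministic truthful covering mechanism for $N$, for rational densities, in which every agent $i$ pays at most her expected cost under $\mathcal R^k$ for some $k\ne i$ that depends on the instance.
\end{theorem}

\begin{proof}
For agent $i$, let $k$ be the other agent of highest rank. For each rational density $g$, let $X^g$ be her random piece under $\mathcal R^k$ when she reports $g$ and the remaining agents keep their reports. Put
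\[
q^g(Q)=\frac{\mathbb E\,|X^g\cap Q|}{|Q|}\qquad(Q\in G_{\rho_k}).
\]
Let $K$ be the closure of the set of all the vectors $q^g$. Her menu consists of the pieces that meet some $q\in K$. It does not depend on $f_i$.

The least cost of meeting $q$ is continuous in $q$, and $K$ is compact, so the menu has a cheapest piece. By Lemma~\ref{lem:basic}(a) and Jensen's inequality in each cell, the least cost of meeting $q^{f_i}$ is at most $\mathbb E\,v_i(X^{f_i})$. This gives the cost guarantee.

Let $a$ have the highest rank overall. Choose her lexicographically first optimal quota vector, and give her the corresponding $\low$ pieces. Every $i\ne a$ has $k=a$, and $f_i$ is constant on the cells of $G_{\rho_a}$. Every piece meeting $q^g$ therefore costs her exactly $\mathbb E\,v_i(X^g)$. By truthfulness in expectation and continuity, every piece meeting $q^{f_i}$ is cheapest in her menu.

These $n-1$ truthful quota vectors come from the same run of $\mathcal R^a$, so they sum to at least $1$ in every cell. Lemma~\ref{lem:basic}(c) turns them into pieces that cover the chore.
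\end{proof}

\section{Impossibility Results}

In Theorem~\ref{thm:main}, every piece costs every agent at most $1/(n-1)$ of her total. This guarantee is best possible.

\begin{theorem}\label{thm:tight}
Let $n\ge2$. For every truthful covering mechanism on rational densities, there are an instance and agents $i,j$, possibly equal, with $V_i>0$ and $v_i(A_j)\ge V_i/(n-1)$.
\end{theorem}

\begin{proof}
Let $X$ be the piece of agent $1$ when all densities equal $1$. If $X=[0,1)$, take $i=j=1$. Otherwise choose an interval $I$ with rational endpoints that is disjoint from $X$, and change her density to $\one_I$. Reporting the density $1$ would cost her nothing. By truthfulness, her new piece is disjoint from $I$. The other $n-1$ pieces cover $I$, so one of them contains at least $1/(n-1)$ of it.
\end{proof}

Finally we explain why our basic method needs either overlap or an undone part. Call $\M$ a \emph{quota mechanism} if, for each agent $i$,
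\begin{itemize}
\item the reports $f_{-i}$ determine a partition into cells on which all of them are constant, together with a single quota function on these cells;
\item agent $i$ receives a cheapest piece that meets these quotas.
\end{itemize}
The mechanisms of Theorems~\ref{thm:main}, \ref{thm:general}(a) and \ref{thm:disjoint} are quota mechanisms.

\begin{theorem}\label{thm:barrier}
Let $n\ge2$. If a quota mechanism on rational densities always returns a partition, then in some instance an agent with $V_i>0$ pays $V_i$.
\end{theorem}

\begin{proof}
Suppose not. Then all quotas are smaller than $1$, since an agent whose density is supported in a cell of quota $1$ pays her whole cost.

When all densities equal $1$, some agent has a cell $Q$ with quota $q>0$. Say it is agent $1$. Choose a non-empty interval $I\subseteq Q$ with rational endpoints and $|I|\le q|Q|$.

For each $S\subseteq\{2,\dots,n\}$, let the agents in $S$ report $\one_I$, and let the remaining agents other than $1$ report the density $1$. This fixes the cells and quotas of agent $1$. If $S\ne\emptyset$, each of her cells lies inside $I$ or is disjoint from it.

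There are finitely many sets $S$, and all quotas are below $1$. So we can choose a non-empty interval $J\subseteq I$ with rational endpoints such that, for every $S\ne\emptyset$, it lies in a single cell $Q_S\subseteq I$ of agent $1$, and $|J|\le(1-q_S)|Q_S|$. Here $q_S$ is the quota of $Q_S$. Let agent $1$ report
\[
f_1(x)=\begin{cases}0&x\in I\setminus J,\\ 1&x\in J,\\ 2&x\notin I,\end{cases}
\]
and let $A^S$ be the resulting allocation.

For $S=\emptyset$, agent $1$ takes length at least $|I|$ in $Q$, so her cheapest piece contains $I$ and hence $J$. For $S\ne\emptyset$, she can meet her quota in $Q_S$ at zero cost, so her piece avoids $J$. Therefore
\begin{equation}\label{eq:alt}
\sum_S(-1)^{|S|}\,|A_1^S\cap J|=|J|.
\end{equation}

Now let $k\ne1$. The density $f_1$ is constant on each cell of agent $k$, so $J$ is a union of her cells. Thus $|A_k^S\cap J|$ is determined by her quotas, and it does not depend on whether $k\in S$. Pairing the sets that differ only in $k$ gives $\sum_S(-1)^{|S|}|A_k^S\cap J|=0$. Adding these equations to \eqref{eq:alt}, and using that every $A^S$ is a partition, we obtain
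\[
|J|=\sum_S(-1)^{|S|}\sum_{k\in N}|A_k^S\cap J|=|J|\sum_S(-1)^{|S|}=0,
\]
a contradiction.
\end{proof}

Theorem~\ref{thm:barrier} concerns quota mechanisms only. For $n\ge3$ and unrestricted piecewise-constant densities, we leave open whether some truthful mechanism always returns an envy-free partition, and whether some truthful covering mechanism is exactly proportional.

\end{document}
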